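# Sharp Memory Limits for the Frozen-Target Analysis of Reinforcement-Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Szepesvári & Littman proved that a learning algorithm converges if it converges with its target frozen and satisfies four Lipschitz and learning-rate conditions. Their theorem gives model-based algorithms for general non-expansive criteria, but they obtained model-free ones only for expected and worst-case cost. We show that the gap between model-based and model-free learning cannot be closed under their conditions. Suppose that an algorithm meets them in their unrestricted form, keeps all data-dependent memory in its table, reads boundedly many fresh transitions per update, and learns the optimal values for the exponential spectral risk criterion. Then, unless successor values tie, its limiting table determines the transition kernel up to finitely many alternatives. If the limit is continuous near one tie-free kernel, the table needs $SA(S-1)$ entries for $S$ states and $A$ actions, exactly the size of the model. The conditions are sharp: $2SA$ entries suffice once the contraction constant may tend to one, however slowly. We also find a threshold for order-preserving Q-learning rules whose $n$th update is $(1+\varepsilon_n)$-Lipschitz in the old value. If $\sum\varepsilon_n<\infty$, the learnable law-invariant coherent criteria are exactly the expectiles and the worst case. If $\sum\varepsilon_n=\infty$, all of them are learnable, including conditional value-at-risk.

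## 1 Introduction

Q-learning finds the optimal values of a Markov decision process (MDP) while storing one number per state-action pair. Szepesvári & Littman (1999) placed it in a general framework, in which the expectation over successor states can be replaced by another non-expansion. For a general non-expansion, their algorithm estimates the transition kernel. It is natural to ask whether their convergence theorem could also certify an algorithm that does without the kernel.

This paper gives a negative answer and shows which hypotheses are responsible. Section 2 states a theorem on the set of kernels that an algorithm can map to one limiting table. Section 3 derives the memory lower bound and a version for approximate values. It then shows that arbitrarily slow relaxation of the contraction condition removes the bound, and it classifies the coherent criteria that a bare Q-table can learn. The longer proofs are in Sections A–C.

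### 1.1 Generalized MDPs and Frozen Targets

An MDP has states $\{1,\dots,S\}$ with $S\ge2$, a set of $A$ actions, costs $c(x,a,y)\in[0,1]$, a discount factor $0\le\gamma<1$, and a kernel $P(y|x,a)$. Kernels form a convex set of dimension $SA(S-1)$. A kernel is *positive* if all its entries are. All norms are supremum norms.

A *criterion* is a real function $\rho$ of finitely supported laws on $\mathbb R$ such that

- $\rho$ is monotone for the stochastic order;
- $\rho$ commutes with translations and vanishes on the point mass at zero;
- $\rho$ is continuous in the probabilities when the support is held fixed.

We write $\rho_{y\sim p}[f(y)]$ for $\rho$ of the law of $f(y)$. This is a non-expansion in $f$, so

$$Q^*_P(x,a)=\rho_{y\sim P(\cdot|x,a)}\Big[c(x,a,y)+\gamma\min_{a'}Q^*_P(y,a')\Big] \tag{1}$$

has a unique solution. It lies between $0$ and $1/(1-\gamma)$ and is continuous on the positive kernels. We call $P$ *tie-free* if, for each pair $(x,a)$, the $S$ bracketed numbers in (1) are distinct. Among positive kernels this is an open condition. For example, with $c(x,a,y)=y/S$ the uniform kernel has constant $Q^*_P$ and is tie-free.

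For a law with atoms $z_1<\dots<z_m$, let $s_j$ be the mass of $\{z_j,\dots,z_m\}$. A concave nondecreasing $g$ with $g(0)=0$ and $g(1)=1$ defines the criterion

$$z_1+\sum_{j=2}^m(z_j-z_{j-1})\,g(s_j). \tag{2}$$

Expected cost, worst-case cost and conditional value-at-risk (CVaR) have this form. The *exponential spectral criterion* $\rho_{\exp}$ has $g(s)=(1-e^{-s})/(1-e^{-1})$. By a *coherent criterion* we mean a law-invariant coherent risk measure on bounded random variables. These are suprema of expressions (2) (Kusuoka 2001). They have the required continuity because every such $g$ has slope at most $1/s$ at $s$.

We recall Theorem 3 of Szepesvári & Littman (1999), for a finite table and in its unrestricted form, where no invariant subset is imposed. Let $T_t:\mathbb R^N\times\mathbb R^N\to\mathbb R^N$ be random operators and let $v^*\in\mathbb R^N$. Suppose that there are random $F_t(i),G_t(i)\in[0,1]$ such that, with probability 1 (w.p.1):

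- **(S0)** the run $U_{t+1}=T_t(U_t,v^*)$ converges to $v^*$, for each initial value;
- **(S1)** $|T_t(U,v^*)(i)-T_t(U',v^*)(i)|\le G_t(i)|U(i)-U'(i)|$ for all $U,U',i$;
- **(S2)** $|T_t(U,v^*)(i)-T_t(U,V)(i)|\le F_t(i)(\|v^*-V\|+\lambda_t)$ for all $U,V,i$, where $\lambda_t\to0$;
- **(S3)** $\prod_{t\ge k}G_t(i)=0$ for all $k,i$;
- **(S4)** $F_t(i)\le\kappa(1-G_t(i))$ for a constant $\kappa<1$, all $i$ and all large $t$.

Then $V_{t+1}=T_t(V_t,V_t)$ converges to $v^*$ w.p.1.

## 2 The Fiber Theorem

A model-free algorithm saves memory by sending many kernels to the same limiting table. Our main tool restricts the shape of such a set of kernels.

### 2.1 Definitions and Theorem

Fix an integer $b\ge1$. At step $t$ the algorithm is offered a fresh *batch* $\omega_t$, consisting of $b$ independent successors of every state-action pair. Batches take values in a finite set $\Omega$. Their law $\mu_P$ is polynomial in $P$ and has full support when $P$ is positive.

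An *algorithm with $N$ entries* consists of $V_0\in\mathbb R^N$ and updates

$$V_{t+1}=T_t(V_t,V_t;\omega_t).$$

Both $V_0$ and the maps $T_t$ may depend on everything about the problem except $P$. The sequence $(T_t)$ may be random, provided it is independent of the batches. Clocks and random schedules are therefore free, but anything remembered about past successors must be in the table.

The algorithm is *single-transition* if each $T_t$ reads at most one designated successor in the batch. Asynchronous Q-learning with a data-independent schedule is an example.

The *run frozen at* $v$ is defined by $U^v_0=V_0$ and $U^v_{t+1}=T_t(U^v_t,v;\omega_t)$. Throughout, $\mathcal P$ is a nonempty, open, convex set of positive kernels.

**Definition 1** *An algorithm is* freezable *on $\mathcal P$ with limit $\theta:\mathcal P\to\mathbb R^N$ if the following hold for every $v\in\theta(\mathcal P)$.*

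1. *W.p.1, $T_t(U,v;\omega)(i)=\varphi_{t,i}(U(i),\omega)$ for non-expansive maps $\varphi_{t,i}(\cdot,\omega)$. For each $i$, either these maps are all nondecreasing w.p.1, or*
$$\sum_t\big(1-\operatorname{Lip}\varphi_{t,i}(\cdot,\omega_t)\big)=\infty$$
*w.p.1 under each $P$ with $\theta(P)=v$.*
2. *If $\theta(P)=v$, then $U^v_t\to v$ w.p.1 under $P$.*
3. *If $\theta(P)\ne v$, there are a non-random entry $i$, sign $\sigma$ and margin $\eta>0$ such that, w.p.1 under $P$, the sequence $U^v_t(i)$ is bounded and $\sigma(U^v_t(i)-v(i))\ge\eta$ for all large $t$.*

Thus a frozen run confirms the right table and moves away from a wrong one. No regularity in the frozen argument is required, and the updates may change arbitrarily with time.

A *fiber* is a set $\theta^{-1}(v)$. An *algebraic arc* is the image of a nonconstant continuous semialgebraic map on $[0,1]$.

**Theorem 2 (Fiber Theorem)** *Every fiber of a freezable algorithm is finite or contains an algebraic arc. If the algorithm is single-transition, every fiber is convex.*

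The proof is in Section A.

The closest earlier results concern elicitation. Osband (1985) observed that the minimizer of a fixed expected loss has convex level sets. Casalaina-Martin, Frongillo, Morgan, & Waggoner (2017) extended this obstruction to losses of several observations by comparing mixtures of product laws, and we use the same comparison. Their lower bounds by algebraic geometry assume an identification function, which makes the level sets algebraic by definition. A freezable algorithm need not have a loss, an identification function or a limiting mean field. Theorem 2 obtains the geometry from the almost sure behavior of the runs.

### 2.2 Freezable Processes

**Proposition 3** *An algorithm is freezable on $\mathcal P$ with limit $\theta$ in either of the following cases.*

1. *Under every $P\in\mathcal P$ it satisfies (S0)–(S4) with $v^*=\theta(P)$. Here $F_t,G_t,\lambda_t$ and $\kappa$ may depend on $P$.*
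2. *It has the form $V_{t+1}(i)=V_t(i)+\alpha_t(i)h_i(V_t,\omega_t)$, where the rates $\alpha_t(i)\in[0,1]$ are data-independent, $\sum_t\alpha_t(i)=\infty$, $\sum_t\alpha_t(i)^2<\infty$, and $\theta(P)$ is the only zero of $E_Ph(\cdot,\omega)$.*

*Proof.* In the first case, every batch has positive probability, so (S1) gives the maps $\varphi_{t,i}$. Condition (S3) gives the divergent sum, and (S0) gives Condition 2.

Let $d=\|\theta(P)-v\|>0$ and $\delta_t(i)=|U_t^v(i)-U_t^{\theta(P)}(i)|$. For each $\varepsilon>0$ and all large $t$, (S1), (S2) and (S4) yield

$$\delta_{t+1}(i)\le G_t(i)\delta_t(i)+(1-G_t(i))\,\kappa(d+\varepsilon).$$

By (S3) and (S0), $\limsup_t\|U^v_t-\theta(P)\|\le\kappa d$. Condition 3 follows by choosing $i$ with $|\theta(P)(i)-v(i)|=d$ and taking $\eta=(1-\kappa)d/2$.

In the second case, put $T_t(U,V;\omega)(i)=(1-\alpha_t(i))U(i)+\alpha_t(i)(V(i)+h_i(V,\omega))$. This is nondecreasing and non-expansive in $U(i)$. The frozen run is a Robbins–Monro average with limit $v+E_Ph(v,\omega)$, which equals $v$ exactly when $\theta(P)=v$. □

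The second case needs no contraction and allows different entries to run on different time scales.

## 3 Analysis of Reinforcement-Learning Algorithms

### 3.1 Learning the Values Requires Learning the Model

An algorithm with limit $\theta$ *solves* $\rho$ on $\mathcal P$ if $Q_P^*=\psi(\theta(P))$ for all $P\in\mathcal P$ and some function $\psi$. The function $\psi$ is arbitrary, and entries may be shared among state-action pairs in any way.

**Theorem 4** *Let an algorithm with $N$ entries and any batch size $b$ be freezable on $\mathcal P$ and solve $\rho_{\exp}$ there. Let $P\in\mathcal P$ be tie-free.*

1. *Only finitely many kernels in $\mathcal P$ have the limit $\theta(P)$. For a single-transition algorithm, $P$ is the only one.*
2. *If $\theta$ is continuous on a neighborhood of $P$, then $N\ge SA(S-1)$.*

*The bound is attained by a single-transition algorithm that satisfies (S0)–(S4) and has a continuous limit.*

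*Proof.* The function $Q^*$ is constant on the fiber of $P$. Hence every kernel in the fiber is tie-free, and for each pair $(x,a)$ the ordered bracketed numbers $z_1<\dots<z_S$ of (1) are the same throughout the fiber. By (1) and (2),

$$\sum_{j=2}^S(z_j-z_{j-1})e^{-s_j}$$

is constant on the fiber, where the $s_j$ are the corresponding tail probabilities.

Along an algebraic arc in the fiber, the $s_j$ would be continuous and semialgebraic. Lemma 9 of Section B would then make them all constant. The tail probabilities of all pairs determine the kernel, so there is no such arc. By Theorem 2 the fiber is finite. In the single-transition case it is also convex, and so it is a point.

For the second part, take a closed cube of dimension $SA(S-1)$ around $P$ that consists of tie-free kernels and on which $\theta$ is continuous. A continuous map $f:X\to\mathbb R^N$ on a compact metric space satisfies $\dim X\le N+\sup_v\dim f^{-1}(v)$ (Hurewicz & Wallman 1941, Chapter VI). Our fibers are finite, so $SA(S-1)\le N$.

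Finally, visit the pairs cyclically and keep running averages of the indicators of $S-1$ successors of each pair. This satisfies (S0)–(S4) with $F_t=0$, and its limit is the kernel. □

Some regularity is needed to count real numbers, since one real can encode many. Continuity of $\theta$ is automatic when $V_t\to\theta(P)$ in probability locally uniformly in $P$, because the law of $V_t$ is continuous in $P$ in total variation. The first part of the theorem needs no regularity.

Frongillo & Kash (2021) prove dimension bounds for eliciting spectral risk measures, entropies and other Bayes risks with one observation and a fixed loss. The geometric method of Casalaina-Martin *et al.* (2017) treats several observations and a one-dimensional report. Theorem 4 gives the full dimension for every number of observations, and it applies to time-varying algorithms.

### 3.2 Approximate Values

For single-transition algorithms, a small table forces a definite bias.

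**Proposition 5** *Take the criterion $\rho_{\exp}$ and the costs $c(x,a,y)=y/S$. Let a single-transition algorithm be freezable on the set of all positive kernels, with continuous limit $\theta$. If $N\le kSA/2$ for an integer $1\le k\le S/2$, then every function $\psi$ satisfies*

$$\sup_P\|\psi(\theta(P))-Q_P^*\|\ge10^{-5}k^{-2}.$$

*Proof.* Call the supremum $\varepsilon$. Choose $k$ disjoint blocks of $2h$ consecutive states, where $h=\lfloor S/(2k)\rfloor\ge S/(4k)$. Put $d=kSA$. For $\xi\in[-1,1]^d$, define $P_\xi(y|x,a)$ to be

- $(1-\xi_{x,a,j}/2)/S$ on the lower half of block $j$;
- $(1+\xi_{x,a,j}/2)/S$ on the upper half of block $j$;
- $1/S$ outside the blocks.

The $N$-skeleton of the cube is $(N-1)$-connected and centrally symmetric, so it receives an odd continuous map from the $N$-sphere (Matoušek 2003, Section 5.3). By the Borsuk–Ulam theorem, some $\xi$ in the skeleton has $\theta(P_\xi)=\theta(P_{-\xi})$. By Theorem 2 this common value is also $\theta(P_0)$.

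At least $d-N\ge d/2$ coordinates of $\xi$ equal $\pm1$, so some pair $(x,a)$ has at least $k/2$ of them. For this pair, let $r(\xi)=\rho_{y\sim P_\xi(\cdot|x,a)}[y/S]$. The function $Q^*_{P_0}$ is constant, and $Q^*_{P_{\pm\xi}}$ are within $2\varepsilon$ of it. Equation (1) therefore gives $|r(\pm\xi)-r(0)|\le4\varepsilon$.

In a block with coordinate $\pm1$, the $h$ tail probabilities that start in the upper half change by $1/(2S),\dots,h/(2S)$ in absolute value. Since $g''\le-1/2$ on $[0,1]$,

$$4\varepsilon\ge r(0)-\frac{r(\xi)+r(-\xi)}2\ge\frac k2\cdot\frac1S\cdot\frac14\sum_{i=1}^h\frac{i^2}{4S^2}\ge\frac{kh^3}{96S^3}\ge\frac1{6144\,k^2}.\qquad\square$$

For small $\varepsilon$, accuracy $\varepsilon$ thus requires $\Omega(SA\min\{S,\varepsilon^{-1/2}\})$ entries within this class.

### 3.3 Relaxing the Contraction Condition

The lower bound depends on $\kappa$ in (S4) being a constant. It fails for every sequence that tends to one.

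**Theorem 6** *Let $\rho$ be any criterion and let $\kappa_t\in[0,1)$ tend to $1$. There is a single-transition algorithm with $2SA$ entries that converges to $v^*=(Q^*_P,Q^*_P)$ w.p.1 under every kernel $P$. It satisfies (S0)–(S3) with $\lambda_t=0$, and $F_t(i)\le\kappa_t(1-G_t(i))$.*

*Proof.* The table consists of two arrays $Q$ and $W$ indexed by pairs, both initially zero. Number the steps from $1$ and divide them into trials $j=1,2,\dots$. Trial $j$ uses an integer $k=k_j\ge1$ and the parameters

$$\kappa=\inf_{t\ge j}\kappa_t,\qquad\beta=j^{-2/3},\qquad\alpha=1/k,\qquad p=\alpha S^{-k}.$$

Let $k_j\to\infty$ so slowly that $(1-\kappa^2+j^{-1/3})/p\to0$.

The data-independent schedule of the trial includes a fresh uniformly random word $z\in\{1,\dots,S\}^k$. Let $h_z(Q)(x,a)$ be $\rho$ of the empirical law of the $k$ numbers $c(x,a,z_i)+\gamma\min_{a'}Q(z_i,a')$. The map $h_z$ is $\gamma$-Lipschitz. The trial has three phases.

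1. *Propose.* Set $W\leftarrow\kappa[(1-\alpha)Q+\alpha h_z(Q)]$.
2. *Check.* For each pair and each $i\le k$, read one successor of the pair. If it differs from $z_i$, set $W(x,a)\leftarrow\kappa Q(x,a)$.
3. *Commit.* Set $Q\leftarrow(1-\beta)Q+\beta\kappa W$.

In $T_t(U,V)$, untouched entries and the term $(1-\beta)Q$ are read from $U$, and everything else is read from $V$. We may take $(G_t,F_t)=(0,\kappa)$ for an overwritten entry, $(1-\beta,\beta\kappa)$ for a committed entry, and $(1,0)$ otherwise. This gives (S1)–(S3) and the bound on $F_t$. Condition (S0) holds because $\alpha\to0$, $\kappa\to1$ and $\sum_j\beta=\infty$.

It remains to prove convergence. For a given pair, let $I$ indicate that all its checks succeed. A whole trial replaces its $Q$-entry by

$$(1-f)Q+\beta\kappa^2\alpha I\,h_z(Q),\qquad f=\beta(1-\kappa^2+\kappa^2\alpha I). \tag{3}$$

We apply the theorem of Section 1.1 to (3), counting time in trials. Take $G=1-f$ and $F=\gamma\beta\kappa^2\alpha I\le\gamma f$. The variables $f\in[0,1]$ are independent across trials, with means $\bar f=\beta(1-\kappa^2+\kappa^2p)$. These means have infinite sum, so (S3) holds.

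For (S0), freeze the argument of $h_z$ at $Q_P^*$. Given $I=1$, the letters of $z$ are independent draws from $P(\cdot|x,a)$. By the law of large numbers, continuity of $\rho$ and bounded convergence,

$$r_j=E[h_z(Q_P^*)(x,a)\mid I=1]\to Q_P^*(x,a).$$

The frozen run is bounded and satisfies

$$U_{j+1}=U_j+\bar f\,(m_j-U_j)+\zeta_j,\qquad m_j=\frac{\kappa^2p\,r_j}{1-\kappa^2+\kappa^2p}\to Q_P^*(x,a),$$

where the $\zeta_j=O(j^{-2/3})$ are martingale differences. Their sum converges w.p.1 and $\sum\bar f=\infty$, so $U_j\to Q^*_P(x,a)$.

Hence $Q\to Q^*_P$. Finally, $W-Q\to0$ because $\alpha,\beta\to0$ and $\kappa\to1$. □

Checking a scheduled word with very little memory is an idea of Cover (1969). Here the outcome of the checks is stored in the vanishing difference $W-Q$, which the limiting table does not record.

### 3.4 Q-learning With One Entry per Pair

A *tabular rule* is a sequence of functions $\Phi_n(q,w)$, nondecreasing in $q$, which may depend on $\rho$ and $\gamma$. It starts from $Q_0=0$. On the $n$th visit to $(x,a)$, with successor $y$, it sets

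$$Q(x,a)\leftarrow\Phi_n\Big(Q(x,a),\;c(x,a,y)+\gamma\min_{a'}Q(y,a')\Big).$$

We call the second argument the *target*. The rule *learns* $\rho$ if $Q_t\to Q_P^*$ w.p.1 in every finite MDP with costs in $[0,1]$ and discount $\gamma$, for every schedule that visits each pair infinitely often. Here the schedule may depend on the past. The rule has *expansion* $(\varepsilon_n)$ if each $\Phi_n(\cdot,w)$ is $(1+\varepsilon_n)$-Lipschitz. Condition (S1) corresponds to $\varepsilon_n=0$.

For $1/2\le\tau<1$, the *$\tau$-expectile* of $w$ is the solution $q$ of $\tau E(w-q)^+=(1-\tau)E(q-w)^+$. The case $\tau=1/2$ is the mean.

**Theorem 7** *Let $\varepsilon_n\ge0$.*

1. *If $\sum\varepsilon_n<\infty$, a coherent criterion is learned by some tabular rule with expansion $(\varepsilon_n)$ if and only if it is an expectile or the worst case.*
2. *If $\sum\varepsilon_n=\infty$, every criterion is learned by some tabular rule with expansion $(\varepsilon_n)$ that is also nondecreasing in the target.*

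*Proof.* The second part is proved in Section C. For sufficiency in the first part, the rule

$$\Phi_n(q,w)=q+\tfrac1n\big[\tau(w-q)^+-(1-\tau)(q-w)^+\big]$$

learns the $\tau$-expectile (Mihatsch & Neuneier 2002). The rule $\Phi_n(q,w)=\max(q,w)$ of Heger (1994) learns the worst case, since $Q_0\le Q_P^*$ (Szepesvári & Littman 1999, Theorem 11). Both are nondecreasing and non-expansive in $q$.

For necessity, let $\mu,\mu'$ be finitely supported laws on $[0,1]$ with $\rho(\mu)=\rho(\mu')$. Let $\nu$ be a mixture of them with positive weights, and let $z_1,\dots,z_m$ be its atoms. Consider an MDP with one action in which state $0$ moves to state $j$ at cost $z_j$, and states $1,\dots,m$ are absorbing with zero cost. Visit the states cyclically.

The entries of the absorbing states follow deterministic sequences that do not depend on the transition law at state $0$. The entry of state $0$ is therefore a process of the kind in case (a) of Lemma 8 below, and it converges to $\rho$ of the cost law. If $\rho(\nu)>\rho(\mu)$, then $\mu$ and $\mu'$ are low and $\nu$ is high for a level between the two values, contradicting the lemma. The opposite inequality is excluded by reflecting the real line. Thus $\rho(\nu)=\rho(\mu)$.

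By translation and positive homogeneity, $\rho$ has convex level sets on all finitely supported laws. The same follows for compactly supported laws: round the two variables to a fine grid, translate them to restore their common value, and pass to the limit using non-expansiveness. A law-invariant coherent risk measure with convex level sets on compactly supported laws is an expectile or the essential supremum (Delbaen, Bellini, Bignozzi, & Ziegel 2016, extending Weber 2006 and Ziegel 2016). □

Existing risk-sensitive algorithms use shortfall criteria (Shen, Tobia, Sommer, & Obermayer 2014), add quantiles or other auxiliary variables (Jiang & Powell 2018; Huang & Haskell 2021; Luo & Delage 2026), or replace the criterion by a mini-batch version (Ruszczyński & Zhang 2026). For CVaR, a common reason given is that it is not elicitable. That fact rules out minimizing one fixed expected loss. The first part of Theorem 7 extends the exclusion to every time-varying tabular rule with summable expansion. The second part shows that the exclusion stops exactly there.

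## 4 Conclusions

For the exponential spectral criterion, the frozen-target conditions force an algorithm with bounded batches and a locally continuous limit to keep a table as large as the model near any tie-free kernel. The obstruction disappears if the constant in (S4) may tend to one. For tabular rules, it disappears exactly when the permitted excess over the bound in (S1) is not summable.

The lower bounds concern the classes of algorithms defined here and are not space bounds for arbitrary computation. Growing batches, or statistics kept outside the table, also escape them. The constructions in Theorems 6 and 7 serve to locate the boundaries. They are very slow and use increasing numerical precision. We have not determined the best convergence rate possible under a given expansion sequence, or whether the exponent in Proposition 5 is optimal.

## A Proof of the Fiber Theorem

We first show that the laws which drive a scalar process to opposite sides of a level can be separated linearly. We then apply this to the entries of a frozen run.

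### A.1 Separation of Scalar Processes

Let $\Omega$ be finite. Let $\varphi_t(\cdot,\omega):\mathbb R\to\mathbb R$ be $(1+\varepsilon_t)$-Lipschitz, where $\varepsilon_t\ge0$ and $\sum\varepsilon_t<\infty$. Fix $u_0$ and put $u_{t+1}=\varphi_t(u_t,\omega_t)$, with the $\omega_t$ independent and identically distributed.

Fix a level $\ell$ and a margin $\eta>0$. A law on $\Omega$ is *low* if under it, w.p.1, $(u_t)$ is bounded and eventually at most $\ell-\eta$. It is *high* if, w.p.1, $(u_t)$ is bounded and eventually at least $\ell+\eta$.

**Lemma 8 (Separation Lemma)** *Let $\mu_1,\dots,\mu_r$ be low, and let $\nu_1,\dots,\nu_s$ be high with full support. Assume one of the following:*

*(a) every $\varphi_t(\cdot,\omega)$ is nondecreasing;*

*(b) $\varepsilon_t=0$ for all $t$, and $\sum_t(1-L_t)=\infty$ w.p.1 under each $\mu_j$, where $L_t=\operatorname{Lip}\varphi_t(\cdot,\omega_t)$.*

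*If $\bar\mu$ is a mixture of the $\mu_j$ and $\bar\nu$ is a mixture of the $\nu_j$, then $E_{\bar\mu}\varphi_t(\ell,\omega)\ne E_{\bar\nu}\varphi_t(\ell,\omega)$ for some $t$.*

*Proof.* Put $\Pi_t=\prod_{k<t}(1+\varepsilon_k)$ and $\eta'=\eta/\Pi_\infty>0$. Define

$$e_t=\frac{u_t-\ell}{\Pi_t},\qquad D_t(\omega)=\frac{\varphi_t(\ell,\omega)-\ell}{\Pi_{t+1}},\qquad Z_t=\sum_{k<t}D_k(\omega_k).$$

The terms of $Z_t$ are independent, and the Lipschitz bound gives

$$|e_{t+1}-D_t(\omega_t)|\le|e_t|. \tag{4}$$

*The increments are uniformly bounded.* Under $\nu_1$, inequality (4) shows that $D_t(\omega_t)$ is bounded w.p.1. If $|D_{t_k}(\omega)|\to\infty$ for some $\omega$ and some subsequence, then full support would give $\omega_{t_k}=\omega$ infinitely often, a contradiction.

*One-sided bounds.* Under a low law, eventually $e_t<0$, and then (4) gives $D_t(\omega_t)\le e_{t+1}-e_t$. Hence $Z_t$ is bounded above w.p.1. In the same way, $Z_t$ is bounded below w.p.1 under a high law.

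*Divergence in case (b).* The right side of (4) improves to $L_t|e_t|$. Under each $\mu_j$, eventually

$$D_t(\omega_t)\le e_{t+1}-e_t-(1-L_t)\eta'.$$

Therefore $Z_t\to-\infty$ w.p.1.

*Divergence in case (a).* We show that $Z_t\to+\infty$ w.p.1 under each $\nu_j$. Since $\mu_1$ is low, for every large $k$ some string of $k$ inputs leads to $u_k\le\ell$. Substitute that string for the first $k$ inputs, keep the later inputs, and call the resulting normalized process $e'_t$. Its law is that of $(e_t)$ conditioned on an event of positive probability. Hence $e'_t\ge\eta'$ eventually, w.p.1.

Let $n\ge k$ be the last time at which $e'_n\le0$. Monotonicity gives $e'_{n+1}\le D_n(\omega_n)$. For $t>n$, inequality (4) gives $e'_{t+1}-e'_t\le D_t(\omega_t)$. Summing, $Z_t-Z_n\ge e'_t\ge\eta'$ for all large $t$. Thus, w.p.1, for all large $k$,

$$\liminf_tZ_t\ge\inf_{n\ge k}Z_n+\eta'.$$

Letting $k\to\infty$ gives $\liminf Z_t\ge\liminf Z_t+\eta'$. As $Z_t$ is bounded below, it tends to $+\infty$.

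*Passing to means.* Write $m_t(\mu)=E_\mu Z_t$. For each law there is a constant $C$ such that, for all large $t$,

$$\Pr(Z_t\ge m_t-C)\ge\tfrac13\quad\text{and}\quad\Pr(Z_t\le m_t+C)\ge\tfrac13.$$

If the variance of $Z_t$ stays bounded, this follows from Chebyshev's inequality. Otherwise the variance tends to infinity, and it follows from the central limit theorem for independent, uniformly bounded terms. Consequently, each almost sure bound or divergence established above also holds for $m_t$.

The map $\mu\mapsto m_t(\mu)=\sum_{k<t}E_\mu D_k$ is linear. So $m_t(\bar\mu)$ is bounded above and $m_t(\bar\nu)$ is bounded below. In case (b) the first tends to $-\infty$, and in case (a) the second tends to $+\infty$. In either case the two sequences differ, which proves the lemma. □

### A.2 From Separation to Fibers

Fix $v\in\theta(\mathcal P)$ and let $\mathcal E=\theta^{-1}(v)$. Let $K_{i,\sigma}$ be the set of kernels in $\mathcal P\setminus\mathcal E$ for which Condition 3 of Definition 1 holds with entry $i$ and sign $\sigma$. These $2N$ sets cover $\mathcal P\setminus\mathcal E$.

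Take finitely many kernels from $\mathcal E$ and finitely many from one $K_{i,\sigma}$. By Fubini's theorem, we may fix a realization of $(T_t)$ for which the assertions of Definition 1 hold under all of them. After reflecting the real line if necessary, we may assume $\sigma=+1$. Let $\eta$ be the least of their margins. Lemma 8 applies to entry $i$ of the run frozen at $v$, with level $\ell=v(i)+\eta/2$ and margin $\eta/4$. The kernels from $\mathcal E$ give low laws and the others give high laws. In particular,

$$\operatorname{conv}\{\mu_P:P\in\mathcal E\}\cap\operatorname{conv}\{\mu_P:P\in K_{i,\sigma}\}=\emptyset. \tag{5}$$

For a single-transition algorithm, each $E_{\mu_P}\varphi_{t,i}(\ell,\omega)$ is affine in $P$. Lemma 8 then says that a convex combination of kernels in $\mathcal E$ lies in no $K_{i,\sigma}$. Since it lies in $\mathcal P$, it lies in $\mathcal E$. This proves convexity.

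Now consider a general algorithm, and suppose that $\mathcal E$ is infinite and contains no algebraic arc. We use three facts of real algebraic geometry (Bochnak, Coste, & Roy 1998):

- Descending chains of algebraic sets terminate.
- An algebraic set has finitely many connected components, and hence finitely many isolated points.
- (Curve selection.) If $P$ is a non-isolated point of an algebraic set $Y$, there is a continuous semialgebraic $f:[0,1]\to Y$ with $f(0)=P$ and $f(s)\ne P$ for $s>0$.

Choose an algebraic set $Y$, in the affine span of the kernels, that is minimal subject to $\mathcal E\cap Y$ being infinite. By minimality, a polynomial that vanishes on an infinite subset of $\mathcal E\cap Y$ vanishes on $Y$.

All but finitely many $P\in\mathcal E\cap Y$ are non-isolated in $Y$. At such a point, select a curve. Its short initial segments lie in the open set $\mathcal P$, and none of them is contained in $\mathcal E$. Thus $P$ is a limit of points of $Y\cap(\mathcal P\setminus\mathcal E)$. By the pigeonhole principle, there are one set $K=K_{i,\sigma}$ and an infinite set $\mathcal E'\subseteq\mathcal E\cap Y$ contained in the closure of $K\cap Y$.

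Let $L\subseteq\mathbb R^\Omega$ be the affine hull of $\{\mu_P:P\in\mathcal E'\}$. An affine function vanishing on $L$, composed with $P\mapsto\mu_P$, is a polynomial vanishing on $\mathcal E'$ and hence on $Y$. Therefore $\mu_P\in L$ for all $P\in K\cap Y$.

Choose $P_0,\dots,P_r\in\mathcal E'$ whose laws are the vertices of a full-dimensional simplex in $L$. Choose $P'_j\in K\cap Y$ close to $P_j$. The laws $\mu_{P'_j}$ are small perturbations of the vertices within $L$, so their convex hull still contains the barycenter of the simplex. This contradicts (5) and completes the proof of Theorem 2. □

## B Sums of Exponentials

The following is a classical case of the functional Lindemann–Weierstrass theorem (see Ax 1971). We include the short proof.

**Lemma 9** *Let $s_1,\dots,s_m$ be continuous semialgebraic functions on $[0,1]$, and let $a_j>0$. If $\sum_ja_je^{-s_j}$ is constant, then each $s_j$ is constant.*

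*Proof.* Away from finitely many points, the $s_j$ are analytic and algebraic. Suppose that one of them is nonconstant on one of the resulting open intervals. Move the constant to the left side and merge terms whose exponents differ by a constant. Since the $a_j$ are positive, the terms with nonconstant exponents do not cancel. We obtain a nontrivial relation $\sum_lr_le^{f_l}=0$, in which the $f_l$ are algebraic and have pairwise nonconstant differences.

Among all such relations with nonzero algebraic meromorphic coefficients, take a shortest one. It has at least two terms. Dividing by one of them gives $1+\sum_l\tilde r_le^{h_l}=0$, with each $h_l$ nonconstant. Differentiation produces a shorter relation, so $\tilde r_l'+\tilde r_lh_l'=0$ for every $l$.

Thus $\tilde r_le^{h_l}$ is a nonzero constant, and $e^{h_l}$ is algebraic. Composing with a local inverse of $h_l$ makes the exponential function algebraic, which is false. □

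## C A Tabular Rule for Every Criterion

We prove the second part of Theorem 7. The rule evaluates threshold formulas in the low-order digits of an entry while preserving order. Ordering states by partial sums is the idea behind the monotone branching programs of Meka & Zuckerman (2013). The final comparison argument follows the use of monotonicity in Tsitsiklis (1994).

### C.1 Instructions and Formulas

The rule is a fixed infinite list of instructions of two kinds.

A *test* is the update $q\mapsto q+\delta\,1\{w\ge z\}$, where $\delta>0$. It takes one visit and is non-expansive in $q$.

A *remap* is $q\mapsto R(q)$, where $R$ is nondecreasing and $L$-Lipschitz for some $L$. We spread it over several visits, ignoring their targets. Put $R_s=(1-s)\,\mathrm{id}+sR$, which is an increasing bijection of $\mathbb R$ for $s<1$. For $s<1$ and $s\le s'\le1$, the map $R_{s'}\circ R_s^{-1}$ is nondecreasing. Its difference quotients have the form

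$$1+\frac{(s'-s)(r-1)}{1+s(r-1)},\qquad0\le r\le L,$$

so they are at most $1+(s'-s)L$. Since $\sum\varepsilon_n=\infty$, finitely many such updates take $s$ from $0$ to $1$ within the allowed expansion. Meanwhile the entry stays between $q$ and $R(q)$.

Every update produced by these instructions is nondecreasing in both $q$ and $w$.

A *formula* is either a leaf $1\{w\ge z\}$, which reads a target of its own, or a gate $1\{J_1+\dots+J_k\ge r\}$ applied to formulas $J_1,\dots,J_k$. Conjunctions and disjunctions are gates.

**Lemma 10** *For every formula $J$ and every $\delta>0$, a finite list of instructions takes each $q\in\delta\mathbb Z$ to $q+\delta J$, keeping the entry in $[q,q+\delta]$ throughout. The threshold of the top gate may depend on $q$.*

*Proof.* A leaf is a test. For a gate, put $\delta'=\delta/(k+1)$ and run the lists for $J_1,\dots,J_k$ with mesh $\delta'$. The entry becomes $q+m\delta'$, where $m=\sum_iJ_i$. Define

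$$R(q+m\delta')=q+\delta\,1\{m\ge r(q)\}\qquad(q\in\delta\mathbb Z,\ 0\le m\le k).$$

This is nondecreasing on $\delta'\mathbb Z$, with increments at most $2\delta$. Its linear interpolation is the required remap. □

### C.2 The Rule

Fix an integer $H\ge1/(1-\gamma)$. The rule runs in stages $j=1,2,\dots$. In stage $j$, put $\delta=2^{-j}$ and $\Gamma=\delta\mathbb Z\cap[0,H]$. Let $\mathcal M$ be the finite set of laws on $\Gamma$ whose probabilities are multiples of $\delta$. We use two families of formulas.

- For $\nu\in\mathcal M$, the formula $C_\nu$ asserts that, for every $z\in\Gamma\setminus\{0\}$, at least a fraction $\nu([z,H])$ of $k_j$ fresh targets are at least $z$.
- For $u\in\Gamma$, the formula $B_u$ is the disjunction of fresh copies of $C_\nu$ over all $\nu\in\mathcal M$ with $\rho(\nu)>u$.

Define the estimate $\hat r=\delta\sum_{u\in\Gamma}B_u$. It lies in $[0,H]$, since $B_H=0$.

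A *round* replaces $q$ by $q+\delta\,1\{\hat r>q\}$, which Lemma 10 permits. A *cycle* consists of two rounds followed by the remap $q\mapsto q-\delta$. Stage $j$ consists of $2^j$ cycles. The grids are nested, so the entry is on the current grid at the start of every round.

A cycle started at $q$ stays within $2\delta$ of $q$ and has net change $-\delta$, $0$ or $\delta$. The change is $\delta$ if both estimates exceed $q+\delta$, and it is $-\delta$ if both are at most $q$. Since $0\le\hat r\le H$, the entry remains bounded whatever the targets are.

The number of empirical fractions computed in stage $j$ does not depend on $k_j$. By Hoeffding's inequality, we can choose $k_j$ so that, for any independent and identically distributed targets, all these fractions are within $\delta$ of their means with probability at least $1-2^{-j}$.

**Lemma 11** *Let the targets be independent copies of a finitely supported variable, and let $\mu$ be its law after clipping to $[0,H]$. Then, w.p.1, the entry converges to $\rho(\mu)$ from every grid value at the start of every stage.*

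*Proof.* Clipping changes no leaf. By the Borel–Cantelli lemma, w.p.1 all fractions are accurate to within $\delta$ in all late stages. Fractions with mean $0$ or $1$ are exact.

Let $\mu^+$ be obtained from $\mu$ by moving mass $2\delta$ from its least atom to its greatest, and let $\mu^-$ be obtained by the reverse move. For a point mass, put $\mu^\pm=\mu$. For large $j$ these laws have the same support as $\mu$, so $\rho(\mu^\pm)\to\rho(\mu)$.

If a copy of $C_\nu$ is true, the tails of $\nu$ at grid points exceed those of $\mu$ by at most $\delta$, and they vanish where those of $\mu$ do. Hence $\mu^+$ stochastically dominates $\nu$, and $\rho(\nu)\le\rho(\mu^+)$.

In the other direction, define $\nu\in\mathcal M$ by its tails at grid points. Where $\mu([z,H])$ is $0$ or $1$, use that value. Elsewhere use $\mu([z,H])-\delta$, rounded down to a multiple of $\delta$. For large $j$ this defines a law, and every copy of $C_\nu$ is true. Its tails at grid points are at least those of $\mu^-$, so it dominates $\mu^-$ translated by $-\delta$. Hence $\rho(\nu)\ge\rho(\mu^-)-\delta$.

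Every late estimate therefore satisfies

$$\rho(\mu^-)-\delta\le\hat r\le\rho(\mu^+)+\delta.$$

So every sufficiently late cycle that starts outside a given neighborhood of $\rho(\mu)$ moves toward $\rho(\mu)$ by $\delta$. The steps tend to zero, and they sum to $1$ in each stage. Convergence follows. The estimates do not depend on the entry, so one event of probability one serves for all starting values. □

### C.3 Convergence in an MDP

Run the rule in an MDP. All entries are bounded, so $\Delta=\limsup_t\|Q_t-Q_P^*\|$ is finite.

Fix a pair $(x,a)$. The successors $y_n$ observed on its successive visits are independent with law $P(\cdot|x,a)$, even under an adaptive schedule. The ideal targets

$$w_n^*=c(x,a,y_n)+\gamma\min_{a'}Q_P^*(y_n,a')$$

lie in $[0,H]$, and $\rho$ of their common law is $Q_P^*(x,a)$. W.p.1, the conclusion of Lemma 11 holds simultaneously for the sequences $w^*_n\pm\gamma d$, for all pairs and all rational $d>0$.

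Take a rational $d>\Delta$. From the start of some stage onward, the actual targets of the pair lie between $w_n^*-\gamma d$ and $w_n^*+\gamma d$. Each $\Phi_n$ is nondecreasing in both arguments. The actual entry therefore lies between the two runs that start from its value at that stage and receive these shifted targets.

After clipping, each shifted target is within $\gamma d$ of $w_n^*$. By Lemma 11 and non-expansiveness of $\rho$, both runs have limits within $\gamma d$ of $Q_P^*(x,a)$. This holds for every pair, so $\Delta\le\gamma d$. Letting $d\downarrow\Delta$ gives $\Delta\le\gamma\Delta$, and hence $\Delta=0$. This completes the proof of Theorem 7. □

## References

Ax, J. 1971. On Schanuel's conjectures. *Annals of Mathematics* 93:252–268.

Bochnak, J.; Coste, M.; and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.

Casalaina-Martin, S.; Frongillo, R.; Morgan, T.; and Waggoner, B. 2017. Multi-observation elicitation. In *Proceedings of the Conference on Learning Theory*. arXiv:1706.01394.

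Cover, T. M. 1969. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics* 40:828–835.

Delbaen, F.; Bellini, F.; Bignozzi, V.; and Ziegel, J. F. 2016. Risk measures with the CxLS property. *Finance and Stochastics* 20:433–453. arXiv:1411.0426.

Frongillo, R., and Kash, I. A. 2021. Elicitation complexity of statistical properties. *Biometrika* 108:857–879. arXiv:1506.07212.

Heger, M. 1994. Consideration of risk in reinforcement learning. In *Proceedings of the Eleventh International Conference on Machine Learning*, 105–111.

Huang, W., and Haskell, W. B. 2021. Stochastic approximation for risk-aware Markov decision processes. *IEEE Transactions on Automatic Control* 66. arXiv:1805.04238.

Hurewicz, W., and Wallman, H. 1941. *Dimension Theory*. Princeton University Press.

Jiang, D. R., and Powell, W. B. 2018. Risk-averse approximate dynamic programming with quantile-based risk measures. *Mathematics of Operations Research* 43. arXiv:1509.01920.

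Kusuoka, S. 2001. On law invariant coherent risk measures. *Advances in Mathematical Economics* 3:83–95.

Luo, Y., and Delage, E. 2026. Actor-critic algorithm for dynamic expectile and CVaR. arXiv:2605.07857.

Matoušek, J. 2003. *Using the Borsuk–Ulam Theorem*. Springer.

Meka, R., and Zuckerman, D. 2013. Pseudorandom generators for polynomial threshold functions. *SIAM Journal on Computing* 42:1275–1301.

Mihatsch, O., and Neuneier, R. 2002. Risk-sensitive reinforcement learning. *Machine Learning* 49:267–290.

Osband, K. H. 1985. *Providing Incentives for Better Cost Forecasting*. Ph.D. Dissertation, University of California, Berkeley.

Ruszczyński, A., and Zhang, T. 2026. Reinforcement learning with Markov risk measures and multipattern risk approximation. arXiv:2605.00654.

Shen, Y.; Tobia, M. J.; Sommer, T.; and Obermayer, K. 2014. Risk-sensitive reinforcement learning. *Neural Computation* 26:1298–1328. arXiv:1311.2097.

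Szepesvári, C., and Littman, M. L. 1999. A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation* 11:2017–2060. Theorem numbers refer to the manuscript of October 27, 1998.

Tsitsiklis, J. N. 1994. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16:185–202.

Weber, S. 2006. Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance* 16:419–441.

Ziegel, J. F. 2016. Coherence and elicitability. *Mathematical Finance* 26:901–918.
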